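# An Elementary Proof of the Generalization Bound of Pure Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pure accuracy, also known as Cohen's κ, corrects the accuracy of a classifier for agreement by chance. Wang, Qian, Li, Liang and Zhang stated a Rademacher generalization bound for this measure and based it on the concentration of self-bounding functions. In this paper, we give a short and self-contained proof of their bound. It combines a Lipschitz inequality for confusion matrices with a Bernstein-type inequality for suprema, which we derive from the mean value theorem and the inequalities of Jensen and Markov. No concentration theorem is imported. The resulting bound holds uniformly over the hypothesis space and at every confidence level, and it is smaller than the original one in every term. We also show that the class probability in the bound must in general be read as that of the minority class.

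**Index Terms**—Cohen's κ, concentration inequality, generalization bound, pure accuracy, Rademacher complexity

## 1 Introduction

A classifier that ignores its input still agrees with the true label part of the time. When one class is rare, this chance agreement can account for almost all of its accuracy. Cohen [2] proposed to subtract it and renormalize. The resulting measure is called pure accuracy (PA) in [1], where it serves as a learning objective. Learning by PA requires the empirical PA to be close to the true PA over the whole hypothesis space.

PA is a ratio, so bounds for averages do not apply to it directly. Dembczyński et al. [3] treated such measures through a Lipschitz property. For PA, their method gives a confidence term of order $\sqrt{t/N}/p$, where $N$ is the sample size, $p$ is the positive class probability and $e^{-t}$ is the failure probability. The main theorem of Wang et al. [1, Theorem 6] lowers the leading confidence term to order $\sqrt{t/(Np)}$. Its derivation starts from the inequality of Boucheron, Lugosi and Massart [4] for self-bounding functions, which rests on the entropy method. We know of no other derivation of this theorem. For a different measure, the balanced risk, Aghbalou et al. [5] obtained bounds in terms of $Np$ from consequences of Talagrand's inequality.

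Such a gain calls for a concentration inequality for suprema that is sensitive to the variance. Talagrand [6] proved the basic result of this kind. The entropy method of Ledoux [7] led to the sharp forms of Bousquet [8] and of Klein and Rio [9]. Other proofs were given by Panchenko [10], using symmetrization and concentration on the discrete cube, and by Samson [11], using infimum convolutions. Quoting one of these results would leave a substantial part of the work outside the proof. We therefore prove the inequality that we need.

The contributions of this paper are the following:

- First, we prove a slightly weakened form of Bousquet's inequality by applying one elementary estimate to each instance in turn.
- Second, we prove a Lipschitz inequality for PA whose scale also bounds the variances of the four cells of the confusion matrix. One application of the concentration inequality then gives the theorem of [1] with better constants.

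Section 2 defines PA. Section 3 states the bound of [1], our three lemmas and the main result. Section 4 compares the assumptions and the proofs, and Section 5 concludes. Complete proofs are given in the Appendix.

## 2 Pure Accuracy and Its Moment Representation

Let $(X,Y)$ take values in $\mathcal X\times\{+1,-1\}$, and let $\mathcal H$ be a nonempty class of classifiers $h:\mathcal X\to\{+1,-1\}$. Write
$$p=\mathbb P(Y=+1)\in(0,1),\qquad p_*=\min\{p,1-p\},\qquad q=\mathbb P(h(X)=+1).$$
The sample consists of $N$ independent copies $(x_i,y_i)$ of $(X,Y)$, and a hat marks a quantity computed from the empirical distribution. As usual, the suprema that appear are assumed measurable. This is automatic for countable classes.

**Definition 1 ([1], [2]).** *With the accuracy $A=\mathbb P(h(X)=Y)$ and the random accuracy $RA=pq+(1-p)(1-q)$, the pure accuracy is*
$$PA=\frac{A-RA}{1-RA}.$$

The empirical PA has the form $0/0$ when all labels and predictions in the sample take one common value. In that case it may be assigned any value in $[0,1]$.

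We describe a confusion matrix by the three moments
$$a=\mathbb EY=2p-1,\qquad b=\mathbb Eh(X)=2q-1,\qquad c=\mathbb E[Yh(X)].$$
Then $A=(1+c)/2$ and $RA=(1+ab)/2$. Hence $\rho=1-PA\ge0$ satisfies
$$\rho\,(1-ab)=1-c. \tag{1}$$
This identity also holds in the degenerate case, where $ab=c=1$.

## 3 The Generalization Bound of PA

### 3.1 The Bound of Wang et al.

**Definition 2.** *For a class $\mathcal G$ of functions of i.i.d. variables $z_1,\dots,z_N$, the Rademacher complexity, normalized as in [1], is*
$$R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac2N\sum_{i=1}^N\sigma_ig(z_i)\Big|,$$
*where the $\sigma_i$ are independent uniform signs, independent of the sample.*

Theorem 6 of [1] asserts that, for every $h\in\mathcal H$ and large enough $t>0$, with probability at least $1-e^{-t}$,
$$\big|PA(h)-\widehat{PA}(h)\big|\le\frac4p\left(R(\mathcal H)+\frac{t+\ln6}{2N}+\sqrt{\frac{2(t+\ln6)}N}\Big(\sqrt{R(\mathcal H)}+\frac{\sqrt p}2\Big)\right). \tag{2}$$
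In [1] the positive class is treated as the minority class (see the discussion after Theorem 2 there), although $p\le1/2$ is not written in the statement. We return to this point in Section 4.1.

### 3.2 An Elementary Concentration Inequality

In this subsection, $v>0$ and $\mathcal F$ is a nonempty class of functions of a random variable $z$ such that
$$|f|\le1,\qquad \mathbb Ef(z)=0,\qquad \mathbb Ef(z)^2\le v\qquad\text{for all }f\in\mathcal F. \tag{3}$$

**Lemma 1.** *Let $\lambda>0$ and $M=1+v(e^\lambda-1-\lambda)$. For every bounded family of real numbers $(u_f)_{f\in\mathcal F}$,*
$$\ln\mathbb E\exp\Big\{\sup_f\big(u_f+\lambda f(z)\big)\Big\}\le\ln M+\mathbb E\sup_f\big(u_f+\lambda e^\lambda f(z)\big).$$

Lemma 1 moves one variable out of an exponential moment, at the price of enlarging its coefficient from $\lambda$ to $\lambda e^\lambda$. The offsets $u_f$ are unchanged. They can therefore hold the contributions of all other instances, and the lemma can be applied $N$ times.

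**Lemma 2.** *Let $z_1,\dots,z_N$ be independent copies of $z$, and let $Z=\sup_f\frac1N\sum_{i=1}^Nf(z_i)$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le\mathbb EZ+\frac tN+\sqrt{\frac{2(v+2\mathbb EZ)\,t}N}.$$

The statement of Lemma 2 is known: Bousquet [8] has $t/(3N)$ in place of $t/N$. Our contribution is the short proof, which we have not seen elsewhere. It borrows two familiar devices. Comparing a supremum with the function that is optimal when one instance is left out is standard in the entropy method; see [9, Eq. (3.4)]. Treating one coordinate at a time is the pattern of [6], [11] and of the proof of the contraction principle in [12].

### 3.3 A Direct Generalization Bound of PA

Following the idea of [3] and [1, Lemma 3], we handle the ratio by a Lipschitz inequality. Here the Lipschitz constant is allowed to depend on the classifier.

**Lemma 3.** *For any two confusion matrices, with moments $(a,b,c)$ and $(a',b',c')$,*
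$$(1-|ab|)\,|PA-PA'|\le|a-a'|+|b-b'|+|c-c'|.$$

The number $w=(1-|ab|)/2$ is at least $p_*$, and it bounds the variance of the indicator of each cell of the confusion matrix. Thus a classifier whose cells fluctuate more also has a less sensitive PA. We exploit this by dividing each cell by $w$, a rescaling familiar from local Rademacher analysis [13].

**Theorem 1.** *For every $t>0$, with probability at least $1-e^{-t}$,*
$$\sup_{h\in\mathcal H}\big|PA(h)-\widehat{PA}(h)\big|\le\frac2{p_*}\left(\frac34R(\mathcal H)+\frac tN+\sqrt{\frac{\big(3R(\mathcal H)+2p_*\big)\,t}N}\right). \tag{4}$$

**Corollary 1 (Theorem 6 of [1]).** *Let $p\le1/2$. For every $t>0$, with probability at least $1-e^{-t}$, inequality (2) holds for all $h\in\mathcal H$ simultaneously. If $p>1/2$, the same is true with $1-p$ in place of $p$.*

Corollary 1 does not require $t$ to be large. Theorem 1 further removes $\ln6$ and lowers the coefficient of $R(\mathcal H)/p$ from $4$ to $3/2$.

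## 4 Comparison With the Earlier Result

### 4.1 Comparison on the Assumptions

Suppose that (2) is read literally for $p>1/2$. If the threshold for "large enough $t$" may depend on $N$, the claim is true for a trivial reason: PA lies in $[-1,1]$, and the right side of (2) exceeds $2$ once $t\ge Np$. If the threshold may not depend on $N$, the claim is false in general.

**Proposition 1.** *There are a distribution with $p=0.98$ and a class $\mathcal H=\{h\}$ with the following property. For each sufficiently large $t$, inequality (2) fails with probability greater than $e^{-t}$ for all sufficiently large $N$.*

Hence the use of the minority class probability in Corollary 1 comes from the statement itself and is not a limitation of our method.

### 4.2 Comparison on the Proofs

We describe the route of [1] from its main text, as we have not consulted its supplement. That route imports the self-bounding inequality and inverts its tail (Corollary 2 there). It then passes to function classes (Lemma 2 there) and to the error probability (Theorem 5 there), and combines these with a Lipschitz inequality in three quantities (Lemma 3 there). Our route has three lemmas, each proved directly, and it controls a single supremum. It needs no entropy inequality, surrogate loss or union bound.

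The variance term in our Lemma 2 cannot be dropped. Lemma 2 of [1] has no such term. For $[0,1]$-valued classes, it asserts that
$$\mathbb Ef-\widehat{\mathbb E}f\le R(\mathcal F)+\frac t{3N}+\sqrt{\frac{2tR(\mathcal F)}N}$$
with probability at least $1-e^{-t}$. Take a single function whose value is a fair coin in $\{0,1\}$. Then $R(\mathcal F)\le2/\sqrt N$, so for fixed $t$ the right side is at most $(2+o(1))/\sqrt N$. By the central limit theorem, the failure probability is asymptotically at least $\mathbb P(G>4)$, where $G$ is standard normal. This exceeds $e^{-t}$ for large $t$, so that lemma does not hold as stated. Corollary 1 shows that the final bound of [1] is nevertheless correct.

## 5 Conclusion and Future Work

We proved the generalization bound of pure accuracy from a one-variable exponential estimate and a Lipschitz inequality for confusion matrices. The proof is self-contained, covers all confidence levels and improves the constants. Lemmas 1 and 2 do not involve PA, so it would be natural to look for analogues of Lemma 3 for other linear-fractional measures and for the multi-class κ.

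## Appendix: Proofs

### A.1 Proof of Lemma 1

By (3), $\mathbb Ef^k\le v$ for all $k\ge2$. Expanding the exponential gives $\mathbb Ee^{\lambda f}\le M$.

Adding a constant to all $u_f$ changes both sides of the lemma equally, so assume $\sup_fu_f=0$. Put $W=\sup_f(u_f+\lambda f(z))$. For each $f$ we have $u_f+\lambda f(z)\le W\le\lambda$, and the mean value theorem gives
$$e^W\le e^{u_f+\lambda f(z)}+e^\lambda\big(W-u_f-\lambda f(z)\big).$$
Take expectations in these inequalities, and choose a sequence of $f$ with $u_f\to0$. We obtain $\mathbb EW\ge0$ and, since $M\ge1$,
$$\mathbb Ee^W\le M+e^\lambda\,\mathbb EW\le M\exp\{e^\lambda\,\mathbb EW\}.$$
Finally, $u_f\le0$ implies $e^\lambda u_f\le u_f$, so $e^\lambda W\le\sup_f(u_f+\lambda e^\lambda f(z))$. ∎

### A.2 Proof of Lemma 2

Fix $\lambda>0$. For $0\le k\le N$, let
$$T_k=\sup_f\Big(\lambda\sum_{i\le k}f(z_i)+\lambda e^\lambda\sum_{i>k}f(z_i)\Big).$$
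Let $\mathbb E_k$ integrate over $z_k$, and let $\mathbb E_{>k}$ integrate over $z_{k+1},\dots,z_N$. For $k\ge1$,
$$\ln\mathbb E_k\exp\{\mathbb E_{>k}T_k\}\le\mathbb E_{>k}\ln\mathbb E_ke^{T_k}\le\ln M+\mathbb E_{>k-1}T_{k-1}.$$
The second step is Lemma 1 in the variable $z_k$. The first is Jensen's inequality: with $U=\ln\mathbb E_ke^{T_k}$, which does not depend on $z_k$, we have $\mathbb E_k\exp\{\mathbb E_{>k}(T_k-U)\}\le\mathbb E_{>k}\mathbb E_ke^{T_k-U}=1$.

Thus the numbers $m_k=\mathbb E\exp\{\mathbb E_{>k}T_k\}$ satisfy $m_k\le Mm_{k-1}$. Since $T_N=\lambda NZ$ and $T_0=\lambda e^\lambda NZ$, it follows that
$$\mathbb Ee^{\lambda NZ}\le M^N\exp\{\lambda e^\lambda N\,\mathbb EZ\}.$$
By Markov's inequality and $\ln M\le M-1$, with probability at least $1-e^{-t}$,
$$Z\le e^\lambda\,\mathbb EZ+v\,\frac{e^\lambda-1-\lambda}\lambda+\frac t{N\lambda}.$$
Take $\lambda=\theta/(1+\theta)$ with $\theta>0$. Comparison with the geometric series gives $e^\lambda\le1+\theta$ and $(e^\lambda-1-\lambda)/\lambda\le\theta/2$. As $\mathbb EZ\ge0$, the right side is at most
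$$\mathbb EZ+\frac tN+\theta\Big(\mathbb EZ+\frac v2\Big)+\frac t{N\theta}.$$
Choosing $\theta$ to make the last two terms equal proves the lemma. ∎

### A.3 Proof of Lemma 3

First, every confusion matrix satisfies
$$\rho|a|\le1,\qquad\rho|b|\le1. \tag{5}$$
In the degenerate case this holds because $\rho\le1$. Otherwise, the identity $|Y+h(X)|=1+Yh(X)$ gives $|a+b|\le1+c$, and so
$$(1-c)|a|\le2|a|-|a|\,|a+b|\le2|a|-a^2-ab\le1-ab.$$
Dividing by $1-ab$ gives $\rho|a|\le1$. The same argument applies to $b$.

Only the factor $1-|ab|$ in the lemma changes when the two matrices are exchanged. It therefore suffices to treat the order in which this factor is larger, that is, $|ab|\le|a'b'|$. Then $|a|\le|a'|$ or $|b|\le|b'|$. By the symmetry between labels and predictions, we may assume $|a|\le|a'|$. From (1),
$$(1-ab)(\rho'-\rho)=(c-c')+\rho'b'\,(a'-a)+\rho'a\,(b'-b).$$
By (5), $|\rho'b'|\le1$ and $|\rho'a|\le|\rho'a'|\le1$. Since $1-ab\ge1-|ab|$, the lemma follows. ∎

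### A.4 Proof of Theorem 1

For $h\in\mathcal H$, put
$$w_h=\frac{1-|ab|}2\ge\frac{1-|a|}2=p_*,\qquad \Delta_h=|\hat a-a|+|\hat b-b|+|\hat c-c|.$$
The four cells of $h$ are the events $C=\{Y=\alpha,\ h(X)=\beta\}$ with $\alpha,\beta\in\{+1,-1\}$. Let $\mathcal F$ consist of the functions
$$\pm\frac{p_*}{w_h}\big(\mathbb I_C-\mathbb P(C)\big),\qquad h\in\mathcal H,\quad C\text{ a cell of }h,$$
and let $Z$ be the supremum in Lemma 2, with $z_i=(x_i,y_i)$.

*Variance.* Since $1-\mathbb P(C)\le\mathbb P(Y\ne\alpha)+\mathbb P(h(X)\ne\beta)$, we have
$$\mathbb P(C)\big(1-\mathbb P(C)\big)\le p(1-p)+q(1-q)=\frac{2-a^2-b^2}4\le w_h.$$
Hence $\mathbb Ef^2\le p_*^2/w_h\le p_*$, and $\mathcal F$ satisfies (3) with $v=p_*$.

*Reduction to $Z$.* We have $4\,\mathbb I_C=1+\alpha Y+\beta h(X)+\alpha\beta Yh(X)$, and the triples $\pm(\alpha,\beta,\alpha\beta)$ run through all eight sign patterns. Therefore $4\max_C|\widehat{\mathbb P}(C)-\mathbb P(C)|=\Delta_h$, so that $Z=\sup_h p_*\Delta_h/(4w_h)$. By Lemma 3,
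$$\sup_h\big|PA(h)-\widehat{PA}(h)\big|\le\sup_h\frac{\Delta_h}{2w_h}=\frac{2Z}{p_*}. \tag{6}$$

*Expectation.* Let $z_1',\dots,z_N'$ be an independent copy of the sample. For any bounded class $\mathcal G$, the usual symmetrization gives
$$\mathbb E\sup_g\big|\widehat{\mathbb E}g-\mathbb Eg\big|\le\mathbb E\sup_g\Big|\frac1N\sum_i\sigma_i\big(g(z_i)-g(z_i')\big)\Big|\le R(\mathcal G).$$
Multiplying the $\sigma_i$ by signs determined by the sample does not change their conditional law. The classes $\{h(x):h\in\mathcal H\}$ and $\{yh(x):h\in\mathcal H\}$ thus both have complexity $R(\mathcal H)$. The class $\{y\}$ has complexity $R(\{h_0\})\le R(\mathcal H)$, for any $h_0\in\mathcal H$. Consequently,
$$\mathbb EZ\le\tfrac14\,\mathbb E\sup_h\Delta_h\le\tfrac34R(\mathcal H).$$
Inserting this bound and $v=p_*$ into Lemma 2, and then using (6), gives (4). ∎

### A.5 Proof of Corollary 1

Write $R=R(\mathcal H)$ and $s=t+\ln6$. With $p_*$ in place of $p$, the right side of (2) equals
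$$\frac2{p_*}\left(2R+\frac sN+\sqrt{\frac{8Rs}N}+\sqrt{\frac{2p_*s}N}\right).$$
Since $s\ge t$ and $\sqrt{x+y}\le\sqrt x+\sqrt y$, this is at least the right side of (4). ∎

### A.6 Proof of Proposition 1

Let $(Y,h(X))$ equal $(+1,+1)$, $(-1,+1)$ and $(-1,-1)$ with probabilities $0.98$, $0.01$ and $0.01$. Then $a=0.96$, $b=0.98$ and $1-ab<0.06$. By (1) and the delta method, $\sqrt N(\widehat{PA}-PA)$ converges in law to $\tau G$, where $G$ is standard normal and $\tau^2$ is the variance of
$$\frac{Yh(X)-\rho bY-\rho a\,h(X)}{1-ab}.$$
The values of this variable on the two cells of probability $0.01$ differ by $\delta=(2+2\rho a)/(1-ab)>2/0.06$. Hence $\tau^2\ge0.01\,\delta^2/2>5$.

Since $R(\{h\})\le2/\sqrt N$, for fixed $t$ the right side of (2) is at most $(r_t+o(1))/\sqrt N$, where $r_t=8/p+\sqrt{8(t+\ln6)/p}$. The lower limit of the failure probability as $N\to\infty$ is therefore at least $\mathbb P(\tau|G|>r_t)$. As $t\to\infty$,
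$$\mathbb P(\tau|G|>r_t)=\exp\Big\{-\Big(\frac4{p\tau^2}+o(1)\Big)t\Big\}.$$
Because $p\tau^2>4$, this exceeds $e^{-t}$ for all sufficiently large $t$. ∎
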